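\documentclass[1p,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\newtheorem{them}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Innate linear regularity and products of projections for an infinite system of convex sets in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that all subsystems of a system of closed convex sets in a Hilbert space are linearly regular with the same constant $\gamma$. If the system is finite, a theorem of Bauschke shows that successive projections onto the sets, taken in any order, converge in norm. We prove that for infinite systems in an infinite-dimensional space the hypothesis guarantees weak convergence if and only if $\gamma\le\sqrt2$. For subspaces, the same threshold governs norm convergence. For every $\gamma>\sqrt2$, an explicit system of subspaces built from the Hilbert transform has an orbit with no weak limit. For subspaces we also study the critical exponent $\beta(\gamma)$ in the inequality $\|x_n-x_0\|^2\le Cn^{\beta}(\|x_0\|^2-\|x_n\|^2)$. We show that $\beta(\gamma)\sim\frac2\pi(1-2\gamma^{-2})$ as $\gamma\downarrow\sqrt2$, and that $1-\beta(\gamma)$ has exact order $\gamma^{-2}$.
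\end{abstract}

\begin{keyword}
linear regularity\sep Jameson property\sep random products of projections\sep Hilbert transform

\MSC{41A65, 46C05, 47H09, 90C25}
\end{keyword}

\end{frontmatter}

\section{Introduction}
A system of convex sets is linearly regular if the distance to its intersection is bounded by a multiple of the supremum of the distances to its members. The notion owes much of its importance to the convergence theory of projection algorithms (see [4]). In this paper we determine when linear regularity of all subsystems, with a given constant, forces projections onto infinitely many sets to converge in every order.

For finitely many closed subspaces of a Hilbert space, Amemiya and Ando [1] proved weak convergence in every order. Norm convergence may fail. This was shown by Paszkiewicz [19] for five subspaces, and by Kopeck\'a and M\"uller [13] for three (see also [12, 14]). The main positive result is due to Bauschke [3]: for finitely many closed convex sets with a common point, norm convergence holds in every order if every subsystem is boundedly regular. Regularity that is shared by all subsystems is called innate. For finitely many innately regular subspaces, G\"unt\"urk and Thao [9] proved that the orbits even have finite length. Bauschke and Tung [5] recently extended this to polyhedral cones.

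The geometric side of the theory has been carried over to infinite systems. Li, Ng and Pong [16] related their linear regularity to the strong CHIP. Wei and He [22], extending the work of Bakan, Deutsch and Li [2], characterized it by normal properties and an extended Jameson property. Recent convergence theorems for infinitely many projections, on the other hand, restrict the order in which the projections are applied [7, 8]. It is therefore natural to ask whether Bauschke's theorem survives for infinite systems. One must require a single constant $\gamma$ for all subsystems, since otherwise the lines through the origin of the plane give a counterexample. A single constant is automatic for a finite system all of whose subsystems are linearly regular. On bounded sets it also follows from an interior point condition (cf. [11]).

We show that the answer depends on the value of the constant (Theorem 4.1). If $\gamma\le\sqrt2$, then every orbit converges weakly, and in norm if the sets are subspaces. If $\gamma>\sqrt2$, then every infinite-dimensional Hilbert space contains a countable system of subspaces with this constant and an orbit that uses each subspace infinitely often but has no weak limit. Thus even the Amemiya--Ando conclusion is lost. With a sufficiently large constant, divergence occurs for polyhedral cones in $\mathbb R^3$ (Proposition 4.3).

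We then measure what innate regularity does give for subspaces. Every orbit of projections onto subspaces satisfies
\[
\|x_n-x_0\|^2\le n\,(\|x_0\|^2-\|x_n\|^2).
\]
Replacing the factor $n$ by a constant is a standard route to norm convergence (see [10, 20]). Let $\beta(\gamma)$ be the growth exponent of the best factor under our hypothesis. We prove that $0<\beta(\gamma)<1$ for every $\gamma>\sqrt2$, that
\[
\beta(\gamma)\sim\frac2\pi\Big(1-\frac2{\gamma^2}\Big)\quad\text{as }\gamma\downarrow\sqrt2,
\]
and that $1-\beta(\gamma)$ lies between two absolute multiples of $\gamma^{-2}$ (Theorem 5.1). These estimates show how fast the cycles of a projection method for infinitely many subspaces may grow (Corollary 5.1).

Several ingredients are classical. Turning a vector by many small projections is the basic device of [13, 14, 19]. The difficulty here is that regularity keeps all angles between the subspaces close to a right angle. Our orbits follow a curve made from the Mandelbrot--Van Ness kernels of fractional Brownian motion [17], and we use the known relation between left and right fractional integrals [21]. The upper bound near $\sqrt2$ uses Landau's factorization of $(1-z)^{-1}$ [15]. The related logarithmic growth of triangular truncation was applied to relaxation methods by Oswald [18].

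Section 2 fixes the notation and recalls some facts on angles. Section 3 treats the case $\gamma\le\sqrt2$. Section 4 constructs the divergent orbits, and Section 5 deals with the growth exponent.

\section{Preliminaries}
Throughout, $X$ is a real Hilbert space. For a nonempty closed convex set $C$, we denote by $P_C$ the metric projection, by $d(x,C)$ the distance, and by $N(C,y)$ the normal cone at $y\in C$. A {\it system} is a collection $\{A_i:i\in I\}$ of closed convex sets with a nonempty intersection. We put $A_J:=\bigcap_{i\in J}A_i$ for $\emptyset\ne J\subset I$.

\medskip
\noindent{\bf Definition 2.1.} Let $\gamma\ge1$. A system $\{A_i:i\in I\}$ is {\it $\gamma$-regular} if
\[
d(x,A_I)\le\gamma\sup_{i\in I}d(x,A_i)\quad\forall x\in X.
\]
It is {\it $\gamma$-innate} if every nonempty subsystem is $\gamma$-regular.

\medskip
\noindent{\bf Definition 2.2.} A {\it control} is an arbitrary sequence $(i_n)_{n\ge1}$ in $I$. The corresponding {\it orbit} of $x_0\in X$ is given by $x_n:=P_{A_{i_n}}x_{n-1}$. A control is {\it expanding of order $r$} if it can be cut into consecutive finite blocks so that each block contains every index of the earlier blocks and the $k$-th block has length $O(k^r)$.

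\medskip
For example, $1;\,1,2;\,1,2,3;\dots$ is expanding of order $1$.

If the sets are subspaces, then for $m<n$
\begin{equation}\label{energy}
\|x_m\|^2-\|x_n\|^2=\sum_{k=m+1}^n\|x_k-x_{k-1}\|^2 .
\end{equation}
In this case $x_n-x_m$ is orthogonal to $M:=A_{i_{m+1}}\cap\dots\cap A_{i_n}$. Subtracting a fixed vector of $M$ from $x_m,\dots,x_n$ gives another piece of an orbit, with the same increments.

\begin{lem}
A system is $\gamma$-innate if all its nonempty finite subsystems are $\gamma$-regular. If $\{A_i:i\in I\}$ is $\gamma$-innate, then so is the system of all intersections $A_J$.
\end{lem}
\begin{proof}
Fix $J$ and $x$, and let $\rho:=\sup_{i\in J}d(x,A_i)$. The sets $\{y\in A_i:\|y-x\|\le\gamma\rho\}$, $i\in J$, are weakly compact and have the finite intersection property. Hence they have a common point, which proves the first assertion. The second follows from $d(x,A_i)\le d(x,A_J)$ for $i\in J$.
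\end{proof}

The cosine of the Friedrichs angle between closed subspaces $M$ and $N$ is
\[
c(M,N):=\sup\{\ip uv: u\in M,\ v\in N,\ u,v\perp M\cap N,\ \|u\|,\|v\|\le1\}.
\]
We shall use the classical identities (see [6])
\begin{equation}\label{angle}
\|P_MP_N-P_{M\cap N}\|=c(M,N)=c(M^\perp,N^\perp).
\end{equation}
In particular, $\|P_MP_N-P_NP_M\|\le2c(M,N)$.

\begin{lem}
Let $\gamma\ge\sqrt2$. A pair $\{M,N\}$ of closed subspaces is $\gamma$-regular if and only if $c(M,N)\le1-2/\gamma^2$.
\end{lem}
\begin{proof}
Suppose that the pair is $\gamma$-regular. Let $u\in M$ and $v\in N$ be unit vectors orthogonal to $M\cap N$, with $c:=\ip uv\ge0$. The point $u+v$ has distance $\sqrt{2+2c}$ from $M\cap N$ and distance at most $\sqrt{1-c^2}$ from each of $M$ and $N$. Therefore $2\le\gamma^2(1-c)$.

Conversely, let $c:=c(M,N)\le1-2/\gamma^2$. It suffices to consider $z\perp M\cap N$. With $\sigma:=\|P_Mz\|^2+\|P_Nz\|^2$ we have
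\[
\sigma=\ip z{P_Mz+P_Nz}\le\|z\|\sqrt{(1+c)\sigma}.
\]
Hence $d(z,M)^2+d(z,N)^2=2\|z\|^2-\sigma\ge(1-c)\|z\|^2\ge2\gamma^{-2}\|z\|^2$.
\end{proof}

\section{Linear regularity and invariance under projections}
The constant $\sqrt2$ has an exact geometric meaning for arbitrary convex sets.

\begin{pro}
Let $B$ and $C$ be closed convex sets with $B\cap C\ne\emptyset$. Then $\{B,C\}$ is $\sqrt2$-regular if and only if $P_C(B)\subset B$.
\end{pro}
\begin{proof}
{\bf Necessity.} Suppose that $x\in B$ and $p:=P_Cx\notin B$. Then $x\notin C$. Let $y$ minimize $\|y-x\|+\|y-p\|$ over $B\cap C$. Since $y\ne x$ and $y\ne p$, we may put
\[
u:=\frac{x-y}{\|x-y\|},\qquad v:=\frac{p-y}{\|p-y\|},\qquad c:=\ip uv .
\]
From $\ip{x-p}{y-p}\le0$ we get $\ip{x-y}{p-y}\ge\|p-y\|^2$, so $c>0$. The optimality of $y$ gives $u+v\in N(B\cap C,y)$. Thus, for $h>0$, the point $z:=y+h(u+v)$ satisfies $d(z,B\cap C)=h\sqrt{2+2c}$.

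For small $h$ we have $y+h(1+c)u\in[y,x]\subset B$ and $y+h(1+c)v\in[y,p]\subset C$. Both points are at distance $h\sqrt{1-c^2}$ from $z$. Regularity now yields $2+2c\le2(1-c^2)$, contrary to $c>0$.

{\bf Sufficiency.} Given $z\in X$, let $b:=P_Bz$ and $y:=P_Cb\in B\cap C$. Since $\ip{b-y}{P_Cz-y}\le0$, we have $\ip{b-y}{z-y}\le\|b-y\|\,d(z,C)$. Therefore
\[
\|z-y\|^2=\|z-b\|^2-\|b-y\|^2+2\ip{b-y}{z-y}\le d(z,B)^2+d(z,C)^2 .\qedhere
\]
\end{proof}

\begin{them}
Suppose that every pair of members of a system $\{A_i:i\in I\}$ is $\sqrt2$-regular. Then every orbit converges weakly to a point of $C:=\bigcap_nA_{i_n}$. If the sets are subspaces, the orbit converges in norm to $P_Cx_0$.
\end{them}
\begin{pro*}
\end{pro*}
\begin{proof}
By Proposition 3.1, an orbit never leaves a set that it has entered. Hence $x_n\in C_n:=A_{i_1}\cap\dots\cap A_{i_n}$, and all weak cluster points lie in $C$. For $w\in C$ the sequence $\|x_n-w\|$ is nonincreasing, so the orbit is bounded. If $w$ and $w'$ are weak cluster points, then $\|x_n-w\|^2-\|x_n-w'\|^2$ converges. Hence $\ip{x_n}{w-w'}$ converges, which forces $w=w'$.

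For subspaces we also have $x_0-x_n\perp C_n$. Thus $x_n=P_{C_n}x_0$, and this sequence converges in norm to $P_Cx_0$.
\end{proof}

\section{Divergent orbits and the threshold $\sqrt2$}
In this section we show that Theorem 3.1 fails for every larger constant. The first lemma turns regularity against convergence: it uses regularity to make an orbit follow a prescribed sequence.

\begin{lem}
Let $M_0,M_1,\dots$ be closed subspaces such that each pair $\{M_{k-1},M_k\}$ is $\gamma$-regular. Let $u_k\in M_k$ be unit vectors with $u_k-u_{k-1}\perp M_{k-1}\cap M_k$. Put $x_0:=u_0$ and $x_k:=P_{M_k}x_{k-1}$. Then for all $n$,
\begin{equation}\label{track}
(1-\|x_n\|^2)+\|x_n-u_n\|^2\le4\gamma^2\sum_{k=1}^n\|u_k-u_{k-1}\|^2 .
\end{equation}
\end{lem}
\begin{proof}
Write $E:=1-\|x_n\|^2$, and let $V$ be the sum in \eqref{track}. Since $u_k\in M_k$,
\[
\ip{x_k}{u_k}-\ip{x_{k-1}}{u_{k-1}}=\ip{x_{k-1}}{u_k-u_{k-1}}.
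\]
Since $x_{k-1}\in M_{k-1}$, the absolute value of the right side is at most
\[
d(x_{k-1},M_{k-1}\cap M_k)\,\|u_k-u_{k-1}\|\le\gamma\|x_k-x_{k-1}\|\,\|u_k-u_{k-1}\|.
\]
Summation, \eqref{energy} and the Cauchy--Schwarz inequality give
\[
E+\|x_n-u_n\|^2=2-2\ip{x_n}{u_n}\le2\gamma\sqrt{EV}.
\]
Hence $E\le4\gamma^2V$. Inserting this on the right proves \eqref{track}.
\end{proof}

\noindent{\bf Definition 4.1.} Let $\{A_t:t\in[0,1]\}$ be a system of subspaces and let $b>0$. A {\it $b$-curve} for the system is a family of unit vectors $u(t)\in A_t$ such that, for some $\ell>0$ and all $s,t\in[0,1]$,
\[
u(t)-u(s)\perp A_s\cap A_t\quad\text{and}\quad\|u(t)-u(s)\|^2=\ell^2|t-s|^{1+b}.
\]

\begin{pro}
Suppose that a $\gamma$-innate system of subspaces $\{A_t:t\in[0,1]\}$ has a $b$-curve.

{\rm(i)} For every $r>1/b$ there is an orbit with no weak limit whose control is expanding of order $r$. This control uses only dyadic rationals, and it uses each dyadic rational of $[0,1]$ infinitely often.

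{\rm(ii)} For all large $n$ there is an orbit with $x_n\neq x_0$ and
\[
\|x_n-x_0\|^2\ge\frac{n^b}{16\gamma^2}\,(\|x_0\|^2-\|x_n\|^2).
\]
\end{pro}
\begin{proof}
(i) Let $N_k$ be the least power of $2$ with $N_k\ge Kk^r$. Take $K\ge1$ so large that $\sum_kN_k^{-b}\le1/(36\gamma^2)$. In the $k$-th block, run through $0,1/N_k,2/N_k,\dots,1$, in increasing order for odd $k$ and in decreasing order for even $k$. Denote this control by $(t_n)$ and start at $x_0:=u(0)$. By Lemma 4.1,
\[
\|x_n-u(t_n)\|^2\le4\gamma^2\ell^2\sum_kN_k^{-b}\le\ell^2/9\quad\forall n\ge1 .
\]
A weak limit would lie within $\ell/3$ of both $u(0)$ and $u(1)$. This is impossible because $\|u(1)-u(0)\|=\ell$.

(ii) Start at $u(0)$ and use the indices $1/n,2/n,\dots,1$. By Lemma 4.1, both $\|x_0\|^2-\|x_n\|^2$ and $\|x_n-u(1)\|^2$ are at most $4\gamma^2\ell^2n^{-b}$. In particular, $\|x_n-x_0\|\ge\ell/2$ for large $n$.
\end{proof}

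We now construct such a system. Fix $\alpha\in(0,1/2)$ and put
\[
\eps:=\sin\pi\alpha,\qquad\kappa:=\cos\pi\alpha .
\]
Let $(\cdot,\cdot)_2$ be the inner product of the real space $L^2(\mathbb R)$, and let $\hat f(\xi)=\int f(\tau)e^{-i\xi\tau}d\tau$. Let $S$ be the operator with Fourier multiplier $i\,{\rm sgn}\,\xi$. Up to sign, $S$ is the Hilbert transform. It is an isometry with $S^*=-S$. Equip $X_\alpha:=L^2(\mathbb R)\times L^2(\mathbb R)$ with the inner product
\begin{equation}\label{product}
\ip{(f,g)}{(f',g')}:=(f-\eps Sg,f')_2+(g+\eps Sf,g')_2 .
\end{equation}
This form is symmetric, and
\begin{equation}\label{equiv}
(1-\eps)(\|f\|_2^2+\|g\|_2^2)\le\|(f,g)\|^2\le(1+\eps)(\|f\|_2^2+\|g\|_2^2).
\end{equation}
For $t\in[0,1]$ define
\begin{equation}\label{system}
A_t:=\{(f,g)\in X_\alpha: f=0\text{ on }(-\infty,t),\ g=0\text{ on }(t,\infty)\}.
\end{equation}

\begin{pro}
The system \eqref{system} is $\gamma$-innate with $\gamma=\sqrt{2/(1-\eps)}$. It has a $2\alpha$-curve with $\ell^2=2\kappa^2$.
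\end{pro}
\begin{proof}
{\bf Regularity.} Consider a finite subsystem with least index $s$ and greatest index $t>s$. Its intersection is
\[
M:=A_s\cap A_t=\{(f,g): f=0\text{ on }(-\infty,t),\ g=0\text{ on }(s,\infty)\}.
\]
The reflection $U(f,g):=(f,-g)$ maps $M$ onto itself. By \eqref{equiv},
\[
d(Uz,M)^2\le\frac{1+\eps}{1-\eps}\,d(z,M)^2\quad\forall z\in X_\alpha .
\]
Let $v\in A_s$ and $w\in A_t$ be unit vectors orthogonal to $M$. Then $Uv-v\in M$ and $Uw+w\in M$. Taking $z=v-w$, we obtain
\[
(1-\eps)\|v+w\|^2\le(1+\eps)\|v-w\|^2,
\]
that is, $\ip vw\le\eps$. Thus $c(A_s,A_t)\le\eps$, and Lemmas 2.2 and 2.1 show that the system is $\gamma$-innate.

{\bf The curve.} For $s\le t$ put
\[
f_{s,t}(\tau):=(\tau-s)_+^\alpha-(\tau-t)_+^\alpha,\qquad
g_{s,t}(\tau):=(t-\tau)_+^\alpha-(s-\tau)_+^\alpha .
\]
These functions belong to $L^2(\mathbb R)$ since $\alpha<1/2$. They are supported in $[s,\infty)$ and $(-\infty,t]$, respectively. They are the convolutions of the indicator $\chi$ of $[s,t]$ with $\alpha\tau_+^{\alpha-1}$ and $\alpha(-\tau)_+^{\alpha-1}$.

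For $\lambda>0$, the Fourier transform of $\alpha(\pm\tau)_+^{\alpha-1}e^{-\lambda|\tau|}$ is $\Gamma(1+\alpha)(\lambda\pm i\xi)^{-\alpha}$. Convolve with $\chi$ and let $\lambda\downarrow0$. Dominated convergence in $L^2$ gives
\[
\hat f_{s,t}=\Gamma(1+\alpha)(i\xi)^{-\alpha}\hat\chi,\qquad
\hat g_{s,t}=\Gamma(1+\alpha)(-i\xi)^{-\alpha}\hat\chi .
\]
Hence $\hat g_{s,t}=e^{i\pi\alpha\,{\rm sgn}\,\xi}\hat f_{s,t}$, which means that
\begin{equation}\label{rotation}
g_{s,t}=\kappa f_{s,t}+\eps Sf_{s,t},\qquad f_{s,t}=\kappa g_{s,t}-\eps Sg_{s,t}.
\end{equation}

Let $c_\alpha:=\|f_{0,1}\|_2$ and define
\begin{equation}\label{curve}
u(t):=c_\alpha^{-1}(f_{t,1},g_{0,t})\in A_t .
\end{equation}
For $s<t$ we have $u(t)-u(s)=c_\alpha^{-1}(-f_{s,t},g_{s,t})$. By \eqref{product} and \eqref{rotation},
\begin{equation}\label{pairing}
\ip{u(t)-u(s)}{(f',g')}=\frac\kappa{c_\alpha}\big[(f_{s,t},g')_2-(g_{s,t},f')_2\big].
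\end{equation}
If $(f',g')\in A_s\cap A_t$, then both terms vanish because of the supports. Thus $u(t)-u(s)\perp A_s\cap A_t$.

Since $S$ is skew-adjoint, \eqref{rotation} and scaling give
\[
(f_{s,t},g_{s,t})_2=\kappa\|f_{s,t}\|_2^2=\kappa c_\alpha^2(t-s)^{1+2\alpha}.
\]
So \eqref{pairing} yields $\|u(t)-u(s)\|^2=2\kappa^2(t-s)^{1+2\alpha}$.

Finally, $(f_{s,t},g_{0,s})_2=0$ and $(g_{s,t},f_{t,1})_2=0$. Hence \eqref{pairing} also yields
\[
\ip{u(t)-u(s)}{u(s)}=-\kappa^2(t-s)^{1+2\alpha}=-\tfrac12\|u(t)-u(s)\|^2 .
\]
It follows that $\|u(t)\|=\|u(s)\|=\|u(0)\|=1$.
\end{proof}

We can now state the first main result.

\begin{them}
Let $X$ be infinite-dimensional and let $\gamma\ge1$. The following assertions are equivalent:

{\rm(i)} $\gamma\le\sqrt2$;

{\rm(ii)} for every $\gamma$-innate system of closed convex sets in $X$, every orbit converges weakly;

{\rm(iii)} for every $\gamma$-innate system of closed subspaces of $X$, every orbit converges in norm;

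{\rm(iv)} for every countable $\gamma$-innate system of closed subspaces of $X$, every orbit that uses each subspace infinitely often converges weakly.
\end{them}
\begin{proof}
By Theorem 3.1, (i) implies (ii) and (iii). Each of these implies (iv).

Suppose that $\gamma>\sqrt2$. Choose $\alpha\in(0,1/2)$ with $\sin\pi\alpha=1-2/\gamma^2$, and identify the separable space $X_\alpha$ with a closed subspace of $X$. For every nonempty $A\subset X_\alpha$,
\[
d(x,A)^2=d(P_{X_\alpha}x,A)^2+d(x,X_\alpha)^2 .
\]
Hence the system \eqref{system} remains $\gamma$-innate in $X$. By Propositions 4.2 and 4.1(i), its members with dyadic index violate (iv).
\end{proof}

\noindent{\bf Remark 4.1.} (a) In the example, $\eps$ can be arbitrarily small. By \eqref{angle}, any two of the projections commute up to an error $2\eps$ in norm. For the usual inner product of $L^2\times L^2$, the projections onto the same subspaces commute exactly.

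(b) The index set in \eqref{system} is compact and $t\mapsto A_t$ is lower semicontinuous, as in [22, Theorem 5.5]. By [22, Corollary 4.2 and Remark 5.2], every subsystem of $\{A_t^\perp\}$ has the extended Jameson property $(G_\eta)$ for all $\eta<1/\gamma$. In dual terms the threshold is therefore $1/\sqrt2$.

(c) The example transfers to any Banach space $Z$ that contains an isometric copy of $\ell^2$, such as $L^p(0,1)$ with $1<p<\infty$. On this copy, the metric projections onto the $A_t$ are the orthogonal ones. Moving a point of $Z$ first to one member of a subsystem shows that the system is $(2\gamma+1)$-innate in $Z$.

\medskip
For convex cones and a large constant, three dimensions are enough.

\begin{pro}
For some $\gamma<\infty$, there is a countable $\gamma$-innate system of polyhedral cones in $\mathbb R^3$ with a divergent orbit that uses each cone infinitely often.
\end{pro}
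\begin{proof}
Let $R(x,y,z):=(-y,x,z)$, and for dyadic $t\in[-1,1]$ put
\begin{align*}
Q&:=\{(x,y,z):|x|\le5z,\ |y|\le5z,\ 5x-6y\ge z\},\\
K_t&:=\{(x,y,z)\in Q:2x+t(y-z)\ge0\}.
\end{align*}
The system consists of the cones $R^jK_t$ with $j\in\mathbb Z/4\mathbb Z$.

The points $q:=(3,-4,1)$ and $Rq=(4,3,1)$ satisfy all the inequalities strictly, uniformly in $t$. So for some $\rho>0$, every $K_t$ contains the closed balls of radius $\rho$ about $q$ and $Rq$. Suppose that a subsystem involves only the exponents $j$ and $j+1$. If $v$ is within $\delta$ of all its members, then $v+(\delta/\rho)R^{j+1}q$ belongs to all of them.

Every other subsystem involves two exponents $j$ and $j+2$. Since $Q\cap R^2Q=\{0\}$, compactness of the unit sphere gives a constant $C$ with
\[
\|v\|\le C\max\{d(v,R^jQ),d(v,R^{j+2}Q)\}\quad\forall v\in\mathbb R^3.
\]
Hence the system is $\gamma$-innate with $\gamma=\max\{C,\|q\|/\rho\}$.

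Let $p_t:=(t,-1,1)\in K_t$ and $n_t:=(2,t,-t)$. These two vectors form an orthogonal basis of the plane $y=-z$. Moreover, $\ip{p_s}{n_t}\le0$ for $s\le t$, while $\ip v{n_t}\ge0$ for $v\in K_t$. Thus, for $s\le t$, $P_{K_t}p_s$ is the projection of $p_s$ onto the ray through $p_t$, and it is nonzero.

Let $t$ increase from $-1$ to $1$ in steps of $2^{-k}$. The corresponding projections carry the ray through $p_{-1}$ to the ray through $p_1=Rp_{-1}$. The norm is multiplied by the cosines of $2^{k+1}$ angles of size $O(2^{-k})$, hence by a positive factor $1-O(2^{-k})$. Start at $p_{-1}$ and perform the $k$-th such passage with the cones $R^kK_t$, for $k=0,1,2,\dots$. The orbit stays away from $0$ and meets each of four different rays infinitely often.
\end{proof}

\section{The growth exponent}
In this section all sets are closed subspaces.

\medskip
\noindent{\bf Definition 5.1.} For $\gamma\ge\sqrt2$, let $D_\gamma(n)$ be the least constant such that
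\[
\|x_n-x_0\|^2\le D_\gamma(n)\,(\|x_0\|^2-\|x_n\|^2)
\]
for all orbits of all $\gamma$-innate systems of subspaces in Hilbert spaces. The {\it growth exponent} is
\[
\beta(\gamma):=\limsup_{n\to\infty}\frac{\ln D_\gamma(n)}{\ln n}.
\]

By \eqref{energy}, $1\le D_\gamma(n)\le n$. The function $D_\gamma$ is nondecreasing because the last projection may be repeated. We first show that every finite $\gamma$ saves a power of $n$.

\begin{pro}
For every $\gamma\ge\sqrt2$ one has $\beta(\gamma)\le1-1/(64\gamma^2)$.
\end{pro}
\begin{proof}
Put $q:=2/(1+1/(64\gamma^2))>1$. We claim that
\begin{equation}\label{doubling}
D_\gamma(2n)\le\max\{4,\,qD_\gamma(n)\}.
\end{equation}
This gives $D_\gamma(2^k)\le4q^k$. The proposition follows, since $\log_2(1+a)\ge a$ for $a\in[0,1]$.

Consider an orbit $x_0,\dots,x_{2n}$ and put $E:=\|x_0\|^2-\|x_{2n}\|^2$. Let $\Delta=\|x_s-x_t\|$, with $s<t$, be its diameter. If $\Delta^2\le4E$, there is nothing to prove. If $t\le n$ or $s\ge n$, then $\Delta^2\le D_\gamma(n)E$. So assume that $\Delta^2>4E$ and $s<n<t$.

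The point $x_n$ is within $\Delta$ of every subspace used, hence within $\gamma\Delta$ of their intersection. After subtracting a vector of this intersection, we may assume that $\|x_n\|\le\gamma\Delta$. Put $v:=x_s-x_n$ and $w:=x_t-x_n$. Then
\[
\|v\|^2+\|w\|^2+2\ip{x_n}{v+w}=\|x_s\|^2+\|x_t\|^2-2\|x_n\|^2\le E<\Delta^2/4 .
\]
As $\|v\|^2+\|w\|^2\ge\Delta^2/2$, this forces $\|v+w\|\ge\Delta/(8\gamma)$. By the parallelogram law,
\[
\Delta^2\Big(1+\frac1{64\gamma^2}\Big)\le2\|v\|^2+2\|w\|^2\le2D_\gamma(n)E .
\]
This proves \eqref{doubling}.
\end{proof}

For large $\gamma$, the system \eqref{system} gives only $1-\beta(\gamma)=O(1/\gamma)$. To reach the order $\gamma^{-2}$, we keep its curve and build more regular subspaces around it.

\begin{pro}
For every $\delta\in(0,1/2]$ there is a $2125\,\delta^{-1/2}$-innate system of subspaces that has a $(1-\delta)$-curve.
\end{pro}
\begin{proof}
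Take $\alpha:=(1-\delta)/2$ and $h:=\alpha+1/2$. Let $A_t$ and $u(t)$ be given by \eqref{system} and \eqref{curve}.

{\bf Step 1. Two estimates for the curve.} Let $s<t$. We have $\kappa=\sin(\pi\delta/2)\ge\delta$ and $\ip{u(s)}{u(t)}=1-\kappa^2(t-s)^{2h}\in[0,1]$. Therefore
\begin{equation}\label{line}
d(u(s),\mathbb Ru(t))\ge\delta(t-s)^h .
\end{equation}
For $\tau\in[s,t]$ the projection of $u(\tau)$ onto $A_s\cap A_t$ does not depend on $\tau$, because $A_s\cap A_t\subset A_s\cap A_\tau$. Since the $u(\tau)$ are unit vectors, their distance from $A_s\cap A_t$ does not depend on $\tau$ either. Setting the first component of $u(s)$ equal to zero on $(s,t)$ shows that this distance is at most $(t-s)^h/c_\alpha$. Also,
\[
c_\alpha^2\ge\int_1^\infty\alpha^2\tau^{2\alpha-2}d\tau=\frac{\alpha^2}\delta\ge\frac1{16\delta}.
\]
Hence
\begin{equation}\label{radius}
d(u(\tau),A_s\cap A_t)\le4\sqrt\delta\,(t-s)^h\quad\forall\tau\in[s,t].
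\end{equation}

{\bf Step 2. The new subspaces.} Let $\mathcal J$ be the family of intervals
\[
J=[k2^{-j},(k+2)2^{-j}]\cap[0,1],\qquad j\ge0,\ 0\le k<2^j,
\]
indexed by the pairs $(j,k)$. We call $j$ the level of $J$. Every point of $[0,1]$ lies in at least one and at most three intervals of each level. Put
\[
J^*:=\{\tau\in[0,1]:d(\tau,J)\le2^{1-j}\},\quad M_J:=\bigcap_{\tau\in J^*}A_\tau,\quad\rho_J:=24\sqrt\delta\,2^{-jh}.
\]
By Step 1, $y_J:=P_{M_J}u(t)$ is the same for all $t\in J^*$. Since $J^*$ has length at most $6\cdot2^{-j}$, \eqref{radius} gives $\|y_J-u(t)\|\le\rho_J$ for these $t$.

Fix $t$. If $J$ and $J'$ contain $t$ and have levels $j>j'$, then $J^*\subset (J')^*$. Hence $M_{J'}\subset M_J$, and
\[
\ip{y_J-u(t)}{y_{J'}-u(t)}=\|y_J-u(t)\|^2\le\rho_J^2 .
\]
So the Gram matrix of the vectors $(y_J-u(t))/\rho_J$, $J\ni t$, has entries of absolute value at most $2^{-|j-j'|/2}$. Its absolute row sums are less than $25$. For all finite sums we conclude that
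\begin{equation}\label{bessel}
\Big\|\sum_{J\ni t}\lambda_J(y_J-u(t))\Big\|\le5\Big(\sum_{J\ni t}\lambda_J^2\rho_J^2\Big)^{1/2}.
\end{equation}

Let $(e_J)$ be the unit vector basis of $\ell^2(\mathcal J)$. In the orthogonal sum $X_\alpha\oplus\ell^2(\mathcal J)$ define
\[
w_J:=y_J+\rho_Je_J,\quad B_t:=\overline{\rm span}\{w_J:t\in J\},\quad B_{s,t}:={\rm span}\{w_J:s,t\in J\}.
\]
We have $\|w_J-u(t)\|\le2\rho_J$ for $t\in J$, so $u(t)\in B_t$. For $s<t$ the space $B_{s,t}$ is finite-dimensional and lies in $B_\tau$ for all $\tau\in[s,t]$. It is orthogonal to $u(t)-u(s)$, because $y_J\in A_s\cap A_t$ whenever $s,t\in J$.

{\bf Step 3. Regularity.} We claim that for $s<t$,
\begin{equation}\label{claim}
d(v,B_{s,t})\le1062\,\delta^{-1/2}\|v-v'\|\quad\forall v\in B_s,\ v'\in B_t .
\end{equation}
We may assume that $v$ and $v'$ are finite combinations of the spanning vectors. Let $\mathcal J_1:=\{J:s\in J,\ t\notin J\}$ and $\mathcal J_2:=\{J:t\in J\}$, and write
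\[
v-v'=\sum_{J\in\mathcal J_1\cup\mathcal J_2}\lambda_Jw_J,\qquad
\mu_l:=\sum_{J\in\mathcal J_l}\lambda_J,\qquad\eta:=\|v-v'\| .
\]
Then $v-\sum_{\mathcal J_1}\lambda_Jw_J\in B_{s,t}$. The two orthogonal components of $v-v'$ give
\[
\sum\lambda_J^2\rho_J^2\le\eta^2\quad\text{and}\quad\Big\|\sum\lambda_Jy_J\Big\|\le\eta .
\]
Applying \eqref{bessel} at $s$ and at $t$, we obtain $\|\mu_1u(s)+\mu_2u(t)\|\le11\eta$. By \eqref{line},
\[
|\mu_1|\le\frac{11\eta}{\delta(t-s)^h}.
\]
Choose $j$ with $2^{-j-1}<t-s\le2^{-j}$. Some interval $J_0$ of level $j$ contains both $s$ and $t$, and $\rho_{J_0}\le48\sqrt\delta\,(t-s)^h$. Since $w_{J_0}\in B_{s,t}$, \eqref{bessel} gives
\begin{align*}
d(v,B_{s,t})&\le\Big\|\sum_{J\in\mathcal J_1}\lambda_J(w_J-u(s))-\mu_1(w_{J_0}-u(s))\Big\|\\
&\le6\eta+2|\mu_1|\rho_{J_0}\le(6+1056\,\delta^{-1/2})\eta .
\end{align*}
This proves \eqref{claim}. In particular, $B_s\cap B_t=B_{s,t}$, so $u$ is a $(1-\delta)$-curve for $\{B_t\}$.

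For an arbitrary point $z$, apply \eqref{claim} to $v=P_{B_s}z$ and $v'=P_{B_t}z$. We get
\[
d(z,B_{s,t})\le2125\,\delta^{-1/2}\max\{d(z,B_s),d(z,B_t)\}.
\]
A finite subsystem with least index $s$ and greatest index $t$ has intersection $B_{s,t}$. Lemma 2.1 now finishes the proof.
\end{proof}

Near the threshold, in contrast, the system \eqref{system} is asymptotically extremal.

\begin{pro}
With $\eps:=1-2/\gamma^2$, one has
\[
\limsup_{\gamma\downarrow\sqrt2}\frac{\beta(\gamma)}\eps\le\frac2\pi .
\]
\end{pro}
\begin{proof}
Fix an integer $L\ge2$ and assume that $\eps\le1/2$, so that $\gamma\le2$. All constants implicit in $O(\cdot)$ depend only on $L$.

Let $a_j:=4^{-j}\binom{2j}j$ be the Taylor coefficients of $(1-z)^{-1/2}$, and put $G_L:=\sum_{j=0}^{L-1}a_j^2$. Then
\begin{equation}\label{landau}
\sum_{j=0}^ma_ja_{m-j}=1\quad\forall m\ge0 .
\end{equation}
By Stirling's formula, $G_L/\ln L\to1/\pi$ as $L\to\infty$.

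Cut a finite orbit of a $\gamma$-innate system into $L$ consecutive nonempty blocks. Relabel the points so that the $k$-th block leads from $x_{k-1}$ to $x_k$. Let $B_k$ be the intersection of the subspaces used in that block. Put $C_0:=X$ and $C_k:=B_1\cap\dots\cap B_k$. We shall prove that, for all sufficiently small $\eps$ (depending only on $L$),
\begin{equation}\label{blocks}
d(x_0,C_L)^2\le q\sum_{k=1}^Ld(x_{k-1},B_k)^2,\qquad q:=1+2G_L\eps+K_L\eps^{3/2},
\end{equation}
where $K_L\ge0$ depends only on $L$.

{\bf Step 1. Normalization.} After subtracting $P_{C_L}x_0$ and scaling, we may assume that $x_0\perp C_L$ and $\|x_0\|=1$. Write $P_k:=P_{B_k}$ and $Q_k:={\rm Id}-P_k$, and put
\[
\eta_k:=Q_kx_{k-1},\qquad\xi_k:=Q_kx_k,\qquad\sigma:=\sum_k\|\eta_k\|^2 .
\]
Since $P_kx_k=P_kx_{k-1}$, we have $x_k-x_{k-1}=\xi_k-\eta_k$ and $\|\xi_k\|\le\|\eta_k\|$. We may assume that $\sigma\le1$, for otherwise \eqref{blocks} is trivial. Define
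\[
y_k:=P_{C_k}x_0,\quad z_k:=x_k-y_k,\quad\omega_k:=y_{k-1}-y_k,\quad\nu_k:=Q_k\omega_k .
\]
Then $z_0=0$, $z_k\perp C_k$ and $\|z_k\|\le1$. The vectors $\omega_k\in C_{k-1}\cap C_k^\perp$ are mutually orthogonal, and $\sum_k\|\omega_k\|^2=1$.

By Lemmas 2.1 and 2.2, any two intersections of the $B_k$ have cosine at most $\eps$. Thus \eqref{angle} gives
\begin{equation}\label{omega}
\|\nu_k-\omega_k\|=\|P_k\omega_k\|\le\eps\|\omega_k\| .
\end{equation}
Since $\eta_k=\nu_k+Q_kz_{k-1}$, it follows that
\begin{equation}\label{sigma}
\sigma\ge1-\eps^2+2\sum_k\ip{\nu_k}{z_{k-1}}+\sum_k\|Q_kz_{k-1}\|^2 .
\end{equation}

{\bf Step 2. Approximate orthogonality.} By \eqref{omega} and $\omega_k\perp z_{k-1}$, we have $\ip{\nu_k}{z_{k-1}}=O(\eps)$. As $\sigma\le1$, \eqref{sigma} yields $Q_kz_{k-1}=O(\sqrt\eps)$. Hence $\eta_k=\omega_k+O(\sqrt\eps)$, and
\[
\zeta_k:=z_k-z_{k-1}=\xi_k-\eta_k+\omega_k=\xi_k+O(\sqrt\eps).
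\]
In particular, $P_jz_j=z_{j-1}+O(\sqrt\eps)$ for every $j\ge1$. The projections commute up to $2\eps$, so
\[
Q_kz_{j-1}=P_jQ_kz_j+O(\sqrt\eps).
\]
Downward induction from $j=k-1$ shows that $Q_kz_j=O(\sqrt\eps)$ for all $j<k$. Since $\xi_k$ lies in the range of $Q_k$, we obtain, for $j<k$,
\begin{equation}\label{zeta}
Q_k\zeta_j=O(\sqrt\eps),\quad\ip{\zeta_j}{\zeta_k}=O(\sqrt\eps),\quad\sum_i\|\zeta_i\|^2\le1+O(\sqrt\eps).
\end{equation}

{\bf Step 3. The cross term.} For $1\le m<L$ put
\[
\varphi_m:=\sum_{j\le m}a_{m-j}\zeta_j,\quad\psi_m:=\sum_{k>m}a_{k-1-m}\nu_k,\quad C_m':=B_{m+1}\cap\dots\cap B_L .
\]
By \eqref{landau},
\[
\sum_k\ip{\nu_k}{z_{k-1}}=\sum_{j<k}\ip{\zeta_j}{\nu_k}=\sum_m\ip{\varphi_m}{\psi_m}.
\]
Note that $\varphi_m\perp C_m$ and $\psi_m\perp C_m'$. Let $\Pi_m$ be the projection onto $C_m^\perp\cap(C_m')^\perp$. By \eqref{angle},
\[
|\ip{\varphi_m}{\psi_m}|\le\eps\|\varphi_m\|\,\|\psi_m\|+\|\Pi_m\varphi_m\|\,\|\Pi_m\psi_m\| .
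\]
Innate regularity and \eqref{zeta} give
\[
\|\Pi_m\varphi_m\|\le d(\varphi_m,C_m')\le\gamma\max_{k>m}\|Q_k\varphi_m\|=O(\sqrt\eps).
\]
Since $\omega_k\in C_m$ for $k>m$, \eqref{omega} gives $\|\Pi_m\psi_m\|\le d(\psi_m,C_m)=O(\eps)$. By \eqref{zeta} and \eqref{omega}, each of the sums $\sum_m\|\varphi_m\|^2$ and $\sum_m\|\psi_m\|^2$ is at most $G_L+O(\sqrt\eps)$. The Cauchy--Schwarz inequality therefore yields
\[
\Big|\sum_k\ip{\nu_k}{z_{k-1}}\Big|\le G_L\eps+O(\eps^{3/2}).
\]
Now \eqref{sigma} gives $\sigma\ge1-2G_L\eps-O(\eps^{3/2})$, which proves \eqref{blocks}.

{\bf Step 4. Iteration.} Consider an orbit of $n=L^m$ single projections, and let $M$ be the intersection of the subspaces used. Induction on $m$, with \eqref{blocks} as the inductive step, gives
\[
d(x_0,M)^2\le q^m(\|x_0\|^2-\|x_n\|^2).
\]
As $\|x_n-x_0\|\le2d(x_0,M)$, we get $D_\gamma(L^m)\le4q^m$. Hence
\[
\beta(\gamma)\le\frac{\ln q}{\ln L}\le\frac{2G_L\eps+K_L\eps^{3/2}}{\ln L}.
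\]
Divide by $\eps$, let $\eps\downarrow0$, and then let $L\to\infty$.
\end{proof}

The second main result collects these estimates.

\begin{them}
There is an absolute constant $C$ such that, for every $\gamma>\sqrt2$,
\[
\max\Big\{\frac2\pi\arcsin\Big(1-\frac2{\gamma^2}\Big),\ 1-\frac C{\gamma^2}\Big\}\le\beta(\gamma)\le1-\frac1{64\gamma^2}.
\]
Moreover,
\[
\lim_{\gamma\downarrow\sqrt2}\frac{\beta(\gamma)}{1-2\gamma^{-2}}=\frac2\pi .
\]
\end{them}
\begin{proof}
By Proposition 4.1(ii), $\beta(\gamma)\ge b$ whenever some $\gamma$-innate system has a $b$-curve. Proposition 4.2 thus gives the first lower bound.

For the second, take $C:=2\cdot2125^2$. If $\gamma^2\ge C$, apply Proposition 5.2 with $\delta=2125^2/\gamma^2$. Otherwise the bound is trivial.

The upper bound is Proposition 5.1. The limit follows from the first lower bound and Proposition 5.3.
\end{proof}

Theorem 5.1 has a direct meaning for projection methods. For $\gamma>\sqrt2$, let $r(\gamma)$ be the supremum of the numbers $r\ge0$ with the following property: in every $\gamma$-innate system of subspaces, every orbit whose control is expanding of order $r$ converges in norm.

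\begin{coro}
For every $\gamma>\sqrt2$ one has $1<1/\beta(\gamma)\le r(\gamma)<\infty$. Furthermore,
\[
r(\gamma)\sim\frac\pi{2(1-2\gamma^{-2})}\quad\text{as }\gamma\downarrow\sqrt2,
\]
and $r(\gamma)-1$ has exact order $\gamma^{-2}$ as $\gamma\to\infty$.
\end{coro}
\begin{proof}
Let $r\beta(\gamma)<1$, and consider an orbit whose control is expanding of order $r$. For the $k$-th block, let $n_k$ be its length, $v_k$ its starting point, $E_k$ the decrease of the squared norm during it, and $C_k$ the intersection of its subspaces. Then $D_\gamma(n_k)=O(k)$, and regularity gives
\[
d(v_k,C_k)^2\le\gamma^2D_\gamma(n_k)E_k=O(kE_k).
\]
Since $\sum_kE_k<\infty$, we have $\liminf_kd(v_k,C_k)=0$.

The subspaces $C_k$ decrease, and all subspaces used before the $k$-th block contain $C_k$. Hence $P_{C_k}v_k=P_{C_k}x_0$ converges to the projection $y$ of $x_0$ onto $\bigcap_kC_k$. So a subsequence of the orbit converges to $y$. As $\|x_n-y\|$ is nonincreasing, the whole orbit converges to $y$. This shows that $r(\gamma)\ge1/\beta(\gamma)$.

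By Proposition 4.1(i), $r(\gamma)\le1/b$ whenever some $\gamma$-innate system has a $b$-curve. The remaining assertions now follow from Propositions 4.2 and 5.2 and Theorem 5.1.
\end{proof}

\noindent{\bf Remark 5.1.} (a) The orbit in Proposition 4.1(ii) uses only $n$ subspaces. Hence, at any fixed $\gamma>\sqrt2$, the best factor in Definition 5.1 for systems of $n$ subspaces grows at least like a positive power of $n$.

(b) We have not determined the exact value of $\beta(\gamma)$ at any $\gamma>\sqrt2$. Nor have we determined the threshold for convex sets in a fixed finite dimension. In dimensions at least three, Theorem 3.1 and Proposition 4.3 show that it is finite and not less than $\sqrt2$.

\end{document}
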